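\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tD}{\tilde{\mathcal{D}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\mar}{mar}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rank}{rank}

\title{Representative Subsets: the Sharp Comparison between\\ the Hausdorff and Gromov--Hausdorff Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A subset of a dataset is called {\it representative} when it resembles the whole dataset up to an isometry, and the Gromov--Hausdorff distance measures this resemblance. However, a neural network trained on the subset is applied to the original points where they lie, so its behaviour depends on the Hausdorff distance. In this paper, we determine how the first distance controls the second. For every compact set $X\subset\R^n$ of diameter one and every compact $Y\subset X$, we prove that $d_H(X,Y)\le C_n\,d_{GH}(X,Y)^{1/(\lfloor n/2\rfloor+1)}$. No regularity of $X$ is assumed, and the exponent is optimal in every dimension. The same exponent sharply compares the Gromov--Hausdorff distance with M\'emoli's modified distance. For polyhedral norms, such as $\ell_1$ and $\ell_\infty$, both comparisons are linear. Finally, we find the exact order of the margin that a perceptron or a multi-layer network can lose between a representative subset and the original dataset.
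\end{abstract}

\section{Introduction}

The cost of training a neural network grows with the amount of data, so it is natural to train on a subset having the same ``shape'' as the full dataset. Gonzalez-Diaz, Guti\'errez-Naranjo and Paluzo-Hidalgo \cite{GGP} formalized this idea through $\eps$-representative datasets, which come within $\eps$ of every original point after an isometry. They proposed the Gromov--Hausdorff distance $d_{GH}$ as the measure of representativeness, and estimated it from below with persistence diagrams and from above with the Hausdorff distance $d_H$.

Their guarantees for the perceptron evaluate the same weights on both datasets, which in effect requires the isometry to be the identity. This leaves a basic question open. If a subset has almost the shape of the dataset, must it be close to the dataset without being moved? In the exact case the answer is classical: a compact metric space is not isometric to a proper subset of itself \cite{FH}. The pigeonhole proof of this fact gives $d_H\le C_n d_{GH}^{1/(n+1)}$ for sets of diameter one in $\R^n$.

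The comparison between the two distances has recently been studied under assumptions on the larger set. Linear bounds hold for dense subsets of closed Riemannian manifolds \cite{AFMM}. Submanifolds of positive reach are treated in \cite{BO}, and subsets at finite distance from a whole normed space in \cite{ABF}. Besides, \cite[Theorem 5]{AFMM} uses examples of growing dimension to show that $d_H/d_{GH}$ is unbounded in general. To our knowledge, no sharp comparison was known for arbitrary sets in $\R^n$, which is the case needed for datasets.

We prove that, for all nonempty compact sets $Y\subset X\subset\R^n$,
\[
d_H(X,Y)\le C_n\,(\diam X)^{\frac{m}{m+1}}\,d_{GH}(X,Y)^{\frac1{m+1}},\qquad m=\lfloor n/2\rfloor,
\]
and that the exponent cannot be improved. Roughly speaking, a rigid motion has $m$ angles, and the exponent is the one that Dirichlet's theorem gives for them. The difficulty is that a map changing distances by $\eps$ may be at distance of order $\sqrt\eps$ from every rigid motion \cite{ATV,Mem08}, so approximating it by one halves the exponent. We avoid this loss by finding rotations on one subspace at a time, each at its own scale.

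The same result settles a second comparison. The modified distance $\hat d_{GH}$ of M\'emoli \cite{Mem12} only asks each space to embed in the other with small distortion. It is topologically equivalent to $d_{GH}$ on precompact families \cite{Mem12}, but it is not Lipschitz equivalent to it in general \cite{OV}. We show that the exact H\"older exponent in $\R^n$ is again $1/(m+1)$. We also show that, for polyhedral norms, both comparisons hold with exponent one.

The rest of the paper has six sections. Section \ref{sec:back} fixes the notation. The main theorem and its optimality are proved in Section \ref{sec:rep}. Section \ref{sec:other} deals with the modified distance and with polyhedral norms. Sections \ref{sec:perc} and \ref{sec:multi} give the optimal margin bounds for perceptrons and for multi-layer networks. Section \ref{sec:concl} contains conclusions and open questions.

\section{Background}\label{sec:back}

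Throughout, $m=\lfloor n/2\rfloor$ and $|\cdot|$ denotes the Euclidean norm of a vector or the size of a finite set. Matrices carry the operator norm, and $[A,B]=AB-BA$. We write $a\lesssim b$ if $a\le Cb$, and $a=O(b)$ if the norm of $a$ is at most $Cb$. The constant $C$ depends only on $n$ unless otherwise stated.

\subsection{Neural Networks}

A {\it dataset} is a set $\cD=\{(x,c_x):x\in X\}$, where $X\subset\R^n$ is finite and $c_x$ is the label of $x$. Its diameter is that of $X$. For labels in $\{0,1\}$, a network computes a function $F:\R^n\to\R$ and classifies by its sign. We normalize $F$ to be $1$-Lipschitz, and define its signed {\it margin} by
\[
\mar(F,\cD)=\min_{x\in X}\,(2c_x-1)F(x).
\]
A positive margin means that all points are correctly classified. For a {\it perceptron}, $F$ is affine with unit gradient.

\subsection{Distances Between Sets}

The Hausdorff distance $d_H(X,Y)$ is the least $r$ such that each of the two compact sets lies within $r$ of the other. For $Y\subset X$, it equals $\max_{x\in X}\min_{y\in Y}|x-y|$. The {\it distortion} of a map $f$ between metric spaces is
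\[
\dis f=\sup_{x,x'}|d(f(x),f(x'))-d(x,x')|,
\]
and the distortion of a relation is defined in the same way. The distance $d_{GH}(X,Y)$ is half the infimum of the distortions of the relations projecting onto both $X$ and $Y$. We use three standard facts (see \cite[Chapter 7]{BBI}):
\begin{enumerate}
\item $d_{GH}\le d_H$.
\item If $d_{GH}(X,Y)<\eps$, there is $f:X\to Y$ with $\dis f\le2\eps$ and $2\eps$-dense image.
\item If $f:X\to Y$ has $\dis f\le2\eps$ and $\delta$-dense image, then $d_{GH}(X,Y)\le\eps+\delta$.
\end{enumerate}
The {\it modified} distance of \cite{Mem12} is
\[
\hat d_{GH}(X,Y)=\tfrac12\max\Big\{\inf_{f:X\to Y}\dis f,\ \inf_{g:Y\to X}\dis g\Big\}\le d_{GH}(X,Y).
\]

The following known result will be needed only for an example.

\begin{proposition}[\cite{ATV}]\label{prop:thick}
Let $X\subset\R^n$ be compact, with width at least $(\diam X)/t$ in every direction. Every $f:X\to\R^n$ is within $O(t\dis f)$ of a rigid motion, uniformly on $X$.
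\end{proposition}

\section{Representative Subsets}\label{sec:rep}

We consider three notions of representativeness. The first one is taken from \cite{GGP}.

\begin{definition}
Let $\tD\subset\cD$ be datasets with sets of points $Y\subset X$. We say that $\tD$ is:
\begin{enumerate}
\item $\eps$-representative of $\cD$ if there is an isometric map $g:Y\to\R^n$ such that each $x\in X$ is within $\eps$ of $g(y)$ for some $y\in Y$ with $c_y=c_x$;
\item $\eps$-representative in place if $g$ can be taken to be the inclusion;
\item weakly $\eps$-representative if there is a label-preserving map $f:X\to Y$ with $\dis f\le2\eps$.
\end{enumerate}
\end{definition}

The second notion implies the first, and the first implies the third by setting $f(x)=y$. Our goal is to go from the third to the second. Since the iterates $f(x),f^2(x),\dots$ lie in $Y$, it suffices to show that they return close to $x$.

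\subsection{Almost Commuting Rotations}

Commuting matrices in the orthogonal group $\mathrm O(k)$ depend on at most $\lfloor k/2\rfloor$ angles. The first lemma is a stable version of this count.

\begin{lemma}\label{lem:rot}
Let $0<\theta\le1$ and let $(A_i)_{i\in I}$ be a finite family in $\mathrm O(k)$ such that
\[
\|[A_i^a,A_j^b]\|\le L(a+b)\theta\qquad\text{for all } i,j\in I \text{ and all integers } a,b\ge0.
\]
Then there is $I'\subset I$ with $|I'|\gtrsim\theta^{\lfloor k/2\rfloor}|I|$ and $\|A_i-A_j\|\lesssim\theta$ for $i,j\in I'$. The constants depend only on $k$ and $L$.
\end{lemma}

\begin{proof}
Each $A_i$ is an orthogonal sum of signs and at most $\lfloor k/2\rfloor$ planar rotations. Round their angles to multiples of $\theta$. This changes $A_i^a$ by at most $a\theta$, so it is enough to treat the rounded family, with $L+2$ in place of $L$. Since $\|[A^{-1},B]\|=\|[A,B]\|$ for orthogonal matrices, the hypothesis extends to all integers $a,b$, with $|a|+|b|$ on the right.

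Keeping a fraction $\gtrsim\theta^{\lfloor k/2\rfloor}$ of the indices, we may assume that all the $A_i$ have the same set $\Lambda$ of complex eigenvalues. For $\Gamma\subset\Lambda$, let $P_i^\Gamma$ be the corresponding spectral projection of $A_i$ on $\mathbb C^k$. Keeping a further constant fraction, we may assume that $\|P_i^\Gamma-P_j^\Gamma\|\le1/2$ for all $i,j,\Gamma$. Any two orthogonal projections satisfy
\[
(P-P')-(P-P')^3=[P,P'](P+P'-1),\qquad\|P+P'-1\|\le1.
\]
Therefore,
\begin{equation}\label{eq:proj}
\|P_i^\Gamma-P_j^\Gamma\|\le\tfrac43\|[P_i^\Gamma,P_j^\Gamma]\|.
\end{equation}

Take a minimum spanning tree of $\Lambda\subset\mathbb C$, rooted at $\lambda_0$. Deleting an edge $e$ of length $\gamma_e$ cuts off a set $\Gamma_e$ from the root, and $\Gamma_e$ is at distance $\gamma_e$ from $\Lambda\setminus\Gamma_e$. Summing along paths from the root gives
\begin{equation}\label{eq:tree}
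A_i=\lambda_0+\sum_e\zeta_eP_i^{\Gamma_e},
\end{equation}
where $|\zeta_e|=\gamma_e$ and $\zeta_e$ does not depend on $i$.

Fix $e$ and write $\gamma=\gamma_e$. On the unit circle with arc length, convolve the indicator of the $\gamma/2$-neighbourhood of $\Gamma_e$ with a smooth bump of integral one, rescaled to have support in $[-\gamma/4,\gamma/4]$. The resulting function $\chi$ is $1$ on $\Gamma_e$ and $0$ on the rest of $\Lambda$. Its Fourier coefficients satisfy $|\hat\chi(a)|\lesssim\gamma(1+\gamma|a|)^{-3}$. Hence $\sum_a|\hat\chi(a)|\lesssim1$ and $\sum_a|a\hat\chi(a)|\lesssim1/\gamma$. As $P_i^{\Gamma_e}=\sum_a\hat\chi(a)A_i^a$, the hypothesis gives $\|[P_i^{\Gamma_e},P_j^{\Gamma_e}]\|\lesssim\theta/\gamma_e$. Now (\ref{eq:proj}) and (\ref{eq:tree}) give $\|A_i-A_j\|\lesssim\theta$.
\end{proof}

\subsection{The Recurrence Theorem}

In this subsection, $0<\eps\le1$ and $x_0,x_1,\dots$ is an infinite sequence in $\R^n$, of diameter at most $1$, such that
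\begin{equation}\label{eq:shift}
\big|\,|x_{i+1}-x_{j+1}|-|x_i-x_j|\,\big|\le\eps\qquad\text{for all }i,j\ge0.
\end{equation}
Thus, shifting two indices by $s$ changes the distance between their points by at most $s\eps$. We place the origin at $x_0$ and put
\[
B(r)=\{g\in\mathbb Z_{\ge0}:\ \eps g\le r,\ |x_g|\le r\}.
\]

\begin{lemma}\label{lem:double}
For $r>0$ and $L\ge1$, we have $|B(Lr)|\lesssim|B(r)|$, with a constant depending only on $n$ and $L$.
\end{lemma}

\begin{proof}
For a constant fraction of the indices $g\in B(Lr)$, the numbers $\eps g$ lie in one interval of length $r/2$. Subtracting the least of these indices, we obtain as many indices with $\eps g\le r/2$ and $|x_g|\le3Lr$. For a constant fraction of the new indices, the points $x_g$ lie in one set of diameter $r/2$. Subtracting the least one again changes distances by at most $r/2$, and produces indices in $B(r)$.
\end{proof}

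Fix an integer $T\ge1$ and let $\eta=T\eps$. For $I\subset\{0,\dots,T\}$, let $S(I)=\{j-i: i,j\in I,\ i\le j\}$. Given an orthogonal projection $Q$ of $\R^n$, write
\[
P=1-Q,\qquad \nu(g)=\eps g+|Qx_g|,\qquad\Omega(r)=\{g\in\mathbb Z_{\ge0}:\nu(g)\le r\}.
\]
The next definition expresses that the shifts in $S(I)$ hardly move the coordinates selected by $Q$.

\begin{definition}
Let $K\ge10$. A $K$-stage is a triple $(Q,I,R)$, with $I\neq\emptyset$ and $2K\eta\le R\le1$, such that
\[
|Q(x_{g+s}-x_g)|\le K\eta\quad\text{and}\quad|Px_g|\le KR\qquad\text{for all }g\in\Omega(R),\ s\in S(I).
\]
\end{definition}

The key step is that $Q$ can be enlarged, at a cost of one factor $\eta$ for every two new dimensions.

\begin{lemma}\label{lem:stage}
For each $K\ge10$ there is $K'\ge K$, depending only on $K$ and $n$, such that every $K$-stage $(Q,I,R)$ satisfies one of the following:
\begin{enumerate}
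\item[(i)] $|x_s|\le33KK'\eta$ for all $s\in S(I)$;
\item[(ii)] there is a $K'$-stage $(Q',I',R')$ with $k=\rank Q'-\rank Q\ge1$ and $|I'|\ge\eta^{\lfloor k/2\rfloor}|I|/K'$.
\end{enumerate}
\end{lemma}

\begin{proof}
The implicit constants in this proof depend on $n$ and $K$ but not on $K'$, which is chosen at the end. Write $S=S(I)$. By the definition of a stage,
\begin{equation}\label{eq:cost}
\nu(g+s)\le\nu(g)+2K\eta\qquad(g\in\Omega(R),\ s\in S).
\end{equation}

{\it Step 1: the scale.} Let $D(r)=\max_{g\in\Omega(r)}|Px_g|$. Let $r$ be the first of the numbers $R/16,R/16^2,\dots$ for which $r<2K'\eta$ or $D(r)>Kr$. Then $2K\eta\le16r\le R$ and $D(16r)\le16Kr$.

By (\ref{eq:cost}) with $g=0$, we have $S\subset\Omega(16r)$. So $|x_s|\le16Kr+K\eta$ for $s\in S$, and (i) holds if $r<2K'\eta$. From now on, assume that $r\ge2K'\eta$ and $D(r)>Kr$. Put
\[
\theta=\eta/r\in[\eta,1],\qquad w_g=Px_g/r .
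\]
We have $|x_g|\lesssim r$ on $\Omega(16r)$, and $\Omega(15r)+S\subset\Omega(16r)$.

{\it Step 2: an almost invariant measure.} We use a F{\o}lner-type weight. Let $\mu$ be the probability measure on the indices proportional to $\psi(g)=\max\{8r-\nu(g),0\}$. Since $B(r)\subset\Omega(2r)$, we have $\sum_g\psi(g)\ge6r|B(r)|$. Since $\Omega(8r)\subset B(Cr)$, Lemma \ref{lem:double} gives $|\Omega(8r)|\lesssim|B(r)|$. By (\ref{eq:cost}), for $s\in S$,
\begin{equation}\label{eq:tv}
\sum_g\max\{\mu(g)-\mu(g+s),0\}\le\frac{2K\eta\,|\Omega(8r)|}{6r|B(r)|}\lesssim\theta.
\end{equation}
The left side is the total variation distance between $\mu$ and its image under $g\mapsto g+s$.

Let $z_g=w_g-\int w\,d\mu$ and $\Sigma=\int z_gz_g^\top d\mu(g)$. Choose $g_*\in\Omega(r)$ with $|Px_{g_*}|>10r$. For $b\in B(r)$, we have $|x_{g_*+b}-x_{g_*}|\le|x_b|+\eps g_*\le2r$. It follows that $\nu(g_*+b)\le4r$ and $|w_{g_*+b}|\ge8$, whereas $|w_b|\le1$. Both $B(r)$ and $g_*+B(r)$ thus have measure $\gtrsim1$, and so $\operatorname{tr}\Sigma\gtrsim1$.

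Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\Sigma$, and set $\lambda_{n+1}=0$. There is $k\ge1$ with $\lambda_k-\lambda_{k+1}\gtrsim1$. Let $E$ be the span of the first $k$ eigenvectors, $\Pi$ the orthogonal projection onto $E$, and $\Sigma_E$ the restriction of $\Sigma$ to $E$. Then $E$ lies in the range of $P$ and $\|\Sigma_E^{-1}\|\lesssim1$.

{\it Step 3: each shift acts on $E$ as an orthogonal map.} Fix $s\in S$. For $g,h\in\Omega(15r)$, shifting by $s$ changes both $|x_g-x_h|$ and $|Q(x_g-x_h)|$ by $O(\eta)$. These lengths are $O(r)$, so Pythagoras' theorem gives
\[
|w_{g+s}-w_{h+s}|^2=|w_g-w_h|^2+O(\theta).
\]
Let $z'_g=w_{g+s}-\int w_{h+s}\,d\mu(h)$. Subtracting the $\mu$-averages in $g$ and in $h$ from the last identity, we get
\[
\langle z'_g,z'_h\rangle=\langle z_g,z_h\rangle+O(\theta)\qquad(g,h\in\Omega(15r)).
\]
Moreover, (\ref{eq:tv}) gives $z'_g=z_{g+s}+O(\theta)$ and $\int z'_h{z'_h}^{\top}d\mu(h)=\Sigma+O(\theta)$. With $M=\int z'_hz_h^\top d\mu(h)$, it follows that
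\begin{equation}\label{eq:M}
Mz_g=\int z'_h\langle z_h,z_g\rangle\,d\mu(h)=\Sigma z'_g+O(\theta)\qquad(g\in\Omega(15r)).
\end{equation}
Multiplying by $z_g^\top$ and integrating gives $M\Sigma=\Sigma M+O(\theta)$. In an eigenbasis of $\Sigma$ this reads $M_{ab}(\lambda_b-\lambda_a)=O(\theta)$, so the gap at $k$ gives $\Pi M(1-\Pi)=O(\theta)$. Let $A=\Sigma_E^{-1}\Pi M|_E$. Projecting (\ref{eq:M}) onto $E$, we obtain
\[
\Pi z'_g=A\,\Pi z_g+O(\theta).
\]
Taking covariances, $\Sigma_E=A\Sigma_EA^\top+O(\theta)$. Since also $[A,\Sigma_E]=O(\theta)$, we get $AA^\top=1+O(\theta)$. By the singular value decomposition, $A$ is within $O(\theta)$ of an orthogonal map $A_s$ of $E$. Writing $u_g=\Pi z_g$, we have proved that
\begin{equation}\label{eq:rigid}
u_{g+s}=A_su_g+O(\theta)\qquad(g\in\Omega(15r),\ s\in S).
\end{equation}

{\it Step 4: the new stage.} Let $s,s'\in S$ and let $a,b\ge0$ with $a+b\le7/(2K\theta)$. By (\ref{eq:cost}), an index $g$ in the support of $\mu$ stays in $\Omega(15r)$ during $a+b$ shifts from $S$. Iterating (\ref{eq:rigid}) in two orders, both $A_s^aA_{s'}^bu_g$ and $A_{s'}^bA_s^au_g$ equal $u_{g+as+bs'}+O((a+b)\theta)$. As $\|\Sigma_E^{-1}\|\lesssim1$, this gives
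\[
\|[A_s^a,A_{s'}^b]\|\lesssim(a+b)\theta.
\]
For larger $a+b$ the bound is trivial. Since $2K\theta\le1$, the same argument shows that $A_sA_{s'}=A_{s+s'}+O(\theta)$ whenever $s,s',s+s'\in S$.

Let $i_0=\min I$. Applying Lemma \ref{lem:rot} to $(A_{i-i_0})_{i\in I}$, we obtain $I'$ with $|I'|\gtrsim\eta^{\lfloor k/2\rfloor}|I|$. For $i\le j$ in $I'$,
\[
A_{j-i}A_{i-i_0}=A_{j-i_0}+O(\theta)=A_{i-i_0}+O(\theta).
\]
Hence $A_s=1+O(\theta)$ for $s\in S(I')$. By (\ref{eq:rigid}), $|\Pi(x_{g+s}-x_g)|\lesssim\eta$ for such $s$ and all $g\in\Omega(r)$.

Take $Q'=Q+\Pi$ and $R'=r$. The set $\Omega(R')$ defined by $Q'$ is contained in the set $\Omega(r)$ defined by $Q$. On it, $|Q'(x_{g+s}-x_g)|\lesssim\eta$ for $s\in S(I')$, and $|(1-Q')x_g|\le16KR'$. Recall that $2K'\eta\le R'\le1$. Thus (ii) holds once $K'$ is large enough in terms of $n$ and $K$.
\end{proof}

Iterating the lemma yields an analogue of Dirichlet's theorem for maps of small distortion.

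\begin{theorem}\label{th:rec}
Let $0<\eps\le1$. Every sequence in $\R^n$ of diameter at most $1$ satisfying (\ref{eq:shift}) has an index $s$ with
\[
1\le s\lesssim\eps^{-\frac m{m+1}}\qquad\text{and}\qquad|x_s-x_0|\lesssim\eps^{\frac1{m+1}}.
\]
\end{theorem}

\begin{proof}
Let $T=\lceil C_1\eps^{-m/(m+1)}\rceil$, where $C_1$ will depend only on $n$. Then $\eta\lesssim\eps^{1/(m+1)}$. If $\eta>1/20$, take $s=1$. Otherwise, $(0,\{0,\dots,T\},1)$ is a $10$-stage. Apply Lemma \ref{lem:stage} repeatedly. The increments $k$ of the rank add up to at most $n$, so alternative (i) occurs after at most $n$ enlargements, and the numbers $\lfloor k/2\rfloor$ add up to at most $m$.

We end with a set $I$ such that $|I|\ge c\,\eta^mT\ge c\,C_1^{m+1}$ and $|x_s-x_0|\lesssim\eta$ on $S(I)$. Here $c>0$ does not depend on $C_1$. Choose $C_1$ so that $|I|\ge2$, and take a nonzero $s\in S(I)$.
\end{proof}

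We can now prove the main result. The version for general diameter follows by scaling.

\begin{theorem}\label{th:main}
There is a constant $C_n$ with the following properties.
\begin{enumerate}
\item If $Y\subset X\subset\R^n$ are nonempty compact sets and $\diam X\le1$, then
\[
d_{GH}(X,Y)\le d_H(X,Y)\le C_n\,d_{GH}(X,Y)^{\frac1{m+1}}.
\]
\item If $\cD$ has diameter at most $1$ and $\tD\subset\cD$ is weakly $\eps$-representative, then $\tD$ is $C_n\eps^{1/(m+1)}$-representative in place.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $f:X\to Y$ have $\dis f\le2\eps$, where we may assume $0<2\eps\le1$. For $x\in X$, the sequence $x_k=f^k(x)$ satisfies (\ref{eq:shift}) with $2\eps$. By Theorem \ref{th:rec}, there is $s\ge1$ with $|f^s(x)-x|\lesssim\eps^{1/(m+1)}$. The point $f^s(x)$ lies in $Y$, and it has the label of $x$ if $f$ preserves labels. This proves the second statement. For the first, let $\eps$ decrease to $d_{GH}(X,Y)$.
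\end{proof}

\subsection{Optimality}\label{sec:spiral}

For $n=1$ the bound is linear and clearly optimal. For $n\ge2$, we work in $\mathbb C^m\subset\R^n$. Fix a badly approximable $\alpha\in\R^m$, that is, one with $\operatorname{dist}(k\alpha,\mathbb Z^m)\gtrsim k^{-1/m}$ for all $k\ge1$. Such vectors exist by a theorem of Perron (see \cite[Chapter II]{Sch}). Let $\Theta$ be the torus of unit vectors $m^{-1/2}(e^{2\pi it_1},\dots,e^{2\pi it_m})$, and let $y_k\in\Theta$ correspond to $t=k\alpha$. Then $y_{k+1}=Uy_k$ for a diagonal rotation $U$, and
\begin{equation}\label{eq:bad}
|y_k-y_l|\gtrsim|k-l|^{-1/m}\qquad(k\ne l).
\end{equation}
For an integer $T\ge1$ and $0<\delta\le1/2$, consider the inward spiral
\begin{equation}\label{eq:spiral}
x_k=(1-\eps\min\{k,T\})\,y_k,\qquad\eps=\delta/T.
\end{equation}
Choose $N>T$ such that $x_N$ is within $\eps$ of an earlier term. Let $\cD_{T,\delta}$ consist of $x_0,\dots,x_N$ with label $1$ and the origin with label $0$. Let $\tD_{T,\delta}$ be obtained by deleting $x_0$. These datasets have diameter at most $2$.

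\begin{proposition}\label{prop:sharp}
The subset $\tD_{T,\delta}$ is $2\eps$-representative of $\cD_{T,\delta}$, and their sets of points satisfy $d_{GH}(X,Y)\le2\eps$. If $\delta=\frac12T^{-1/m}$, then $d_H(X,Y)\gtrsim\eps^{1/(m+1)}$. Hence the exponent in both parts of Theorem \ref{th:main} is optimal.
\end{proposition}

\begin{proof}
We have $|U^{-1}x_{k+1}-x_k|\le\eps$. By the choice of $N$, the isometry $U^{-1}$ places each class of $Y$ within Hausdorff distance $2\eps$ of the same class of $X$. For $k\ge T$ we have $|x_k-x_0|\ge\delta$. For $1\le k\le T$, by (\ref{eq:bad}),
\[
|x_k-x_0|^2\ge|x_k|\,|y_k-y_0|^2\gtrsim T^{-2/m}.
\]
For the stated $\delta$ we have $\eps=\frac12T^{-(m+1)/m}$, and $T$ can be arbitrarily large.
\end{proof}

\section{Other ways to measure representativeness}\label{sec:other}

The bottleneck distance between Vietoris--Rips persistence diagrams cannot replace $d_{GH}$ in Theorem \ref{th:main}. For example, let $X$ be an $\eps$-spaced sample of a unit segment and let $Y$ be one endpoint. Their diagrams are within $\eps$ in every degree, whereas $d_H(X,Y)=1$. In this section, we study two changes that do preserve a guarantee.

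\subsection{The Modified Gromov--Hausdorff Distance}

The following result does not require one set to contain the other.

\begin{theorem}\label{th:mod}
For all nonempty compact $X,Z\subset\R^n$ of diameter at most $1$,
\[
d_{GH}(X,Z)\lesssim\hat d_{GH}(X,Z)^{\frac1{m+1}}.
\]
The exponent is optimal, also among finite sets.
\end{theorem}

\begin{proof}
Let $f:X\to Z$ and $g:Z\to X$ have distortion at most $2\eps$, where we may assume $0<4\eps\le1$. Theorem \ref{th:rec}, applied to the orbits of $f\circ g$, shows that $f(X)$ is $O(\eps^{1/(m+1)})$-dense in $Z$. This gives the inequality.

For optimality we may assume $n=2m\ge2$. Take the spiral (\ref{eq:spiral}) with $T$ large and $\delta=\frac12T^{-1/m}$. Let $W_l$ be the circle of radius $10^l$ about the origin in the $l$-th complex coordinate. Put
\[
X=\{x_0,\dots,x_{T-1}\}\cup(1-\delta)\Theta\cup W_1\cup\dots\cup W_m,\qquad Z=X\setminus\{x_1\}.
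\]
Map $X$ to $Z$ by $x_k\mapsto x_{k+2}$ for $k<T$, and by $U^2$ elsewhere. This map is within $2\eps$ of $U^2$. As $Z\subset X$, we get $\hat d_{GH}(X,Z)\le2\eps$.

Suppose that $d_{GH}(X,Z)<\kappa\delta$ for a small constant $\kappa$, and write $\approx$ for a distance $O(\kappa\delta)$. By Proposition \ref{prop:thick}, some rigid motion $G$ satisfies $GX\approx Z$ in Hausdorff distance. The circles and the part inside the unit ball are far from one another, have different diameters, and are each within $\delta$ of a connected set. Therefore $GW_l\approx W_l$ for every $l$. After changing $G$ by $O(\kappa\delta)$, we may assume that it is linear and preserves each complex coordinate plane. It then acts on $\Theta$ by $t\mapsto\sigma t+\tau$, where $\sigma$ is a diagonal matrix of signs.

Let $0\le k\le T/2$. Comparing norms, $Gx_k\approx x_{p(k)}$ for an index $0\le p(k)<T$ with $p(k)\neq1$ and $|p(k)-k|\lesssim\kappa T$. For consecutive $k$ in this range,
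\[
(p(k+1)-p(k))\,\alpha\approx\sigma\alpha\pmod{\mathbb Z^m}.
\]
If $\kappa$ is small, (\ref{eq:bad}) forces all the differences $p(k+1)-p(k)$ to be equal. The bound on $|p(k)-k|$ forces their value to be $1$, so $p(k)=p(0)+k$.

Since $x_0\in Z$, comparing norms again gives $x_0\approx Gx_k$ for some $k\lesssim\kappa T$. By (\ref{eq:bad}), $p(k)=0$. Hence $p(0)=0$ and $p(1)=1$, which is a contradiction. We conclude that $d_{GH}(X,Z)\gtrsim\delta\gtrsim\eps^{1/(m+1)}$. Passing to finite $\eps$-dense subsets changes both distances by $O(\eps)$, and a constant rescaling makes the diameters at most $1$.
\end{proof}

\subsection{Polyhedral Norms}

The spiral depends on the existence of irrational rotations. We now show that the loss disappears when the unit ball is a polytope. The first step of the proof adapts Misiurewicz's additive chain argument for periodic orbits of nonexpansive maps (see \cite[Chapter 4]{LN}). The second is a standard coarse differentiation argument.

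\begin{theorem}\label{th:poly}
Let $\|x\|=\max_{\xi\in\Xi}\xi(x)$ be a norm on $\R^n$, where $\Xi$ is a set of $r$ linear forms. Every bounded sequence satisfying (\ref{eq:shift}) in this norm has an index $1\le s\lesssim1$ with $\|x_s-x_0\|\lesssim\eps$. Consequently, for nonempty compact sets $Y\subset X$ and $Z$ in this normed space,
\[
d_H(X,Y)\lesssim d_{GH}(X,Y)\qquad\text{and}\qquad d_{GH}(X,Z)\lesssim\hat d_{GH}(X,Z).
\]
All constants depend only on $r$.
\end{theorem}

\begin{proof}
The consequences follow from the first assertion as in Theorems \ref{th:main} and \ref{th:mod}. Put $L=1600r^3$, $A=2^L$ and $\omega=1/(10r)$. Write $d(i,j)=\|x_j-x_i\|$ and $\varphi(k)=d(0,k)$, and use $\approx$ for equality up to $O(\eps)$. In Steps 1 and 2, all indices are bounded in terms of $r$. For such indices, $d(i,j)\approx\varphi(|j-i|)$ and $\varphi$ is subadditive up to $O(\eps)$.

{\it Step 1: there is a bounded $s\ge1$ with $\varphi(As)\approx A\varphi(s)$.} Colour each pair $i<j$ by a form attaining $\|x_j-x_i\|$. Ramsey's theorem gives bounded indices $a_0<\dots<a_r$ whose pairs have one colour. Distances add along them. So, with $s_k=a_k-a_0$ and $S=s_r$,
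\[
\varphi(s_l-s_k)\approx\varphi(s_l)-\varphi(s_k)\qquad(k\le l).
\]
Suppose that $e\ge0$ satisfies $\varphi(S+e)\approx\varphi(S)+\varphi(e)$, as $e=0$ does. For $0\le k\le r$,
\begin{align*}
\varphi(S+e)\approx d(s_k,s_k+S+e)&\le d(s_k,S)+d(S,s_k+S+e)\\
&\le[\varphi(S)-\varphi(s_k)]+[\varphi(s_k)+\varphi(e)]+O(\eps).
\end{align*}
The two ends agree up to $O(\eps)$. Hence a form $\xi_k$ attaining $\|x_{s_k+S+e}-x_{s_k}\|$ satisfies
\[
\xi_k(x_S-x_{s_k})\approx\varphi(S)-\varphi(s_k),\qquad\xi_k(x_{s_k+S+e}-x_S)\approx\varphi(s_k)+\varphi(e).
\]
There are $k<l$ with $\xi_k=\xi_l$. Add the first relation for $k$ to the second for $l$, and put $s=s_l-s_k$. This gives
\[
\varphi(S+e+s)\ge\varphi(S)+\varphi(e)+\varphi(s)-O(\eps).
\]
By subadditivity, $\varphi(e+s)\approx\varphi(e)+\varphi(s)$, and $e+s$ satisfies the assumption made on $e$. Repeat this $Ar^2$ times, starting from $e=0$. Some value $s$ is added at least $A$ times, and subadditivity gives $\varphi(As)\approx A\varphi(s)$.

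Let $v=\varphi(s)$. We assume that $v$ exceeds a large multiple of $\eps$, depending on $r$, and derive a contradiction.

{\it Step 2: three points almost in arithmetic progression.} By Step 1, $d(as,bs)\approx(b-a)v$ for $0\le a\le b\le A$. Let $Y_a=(\xi(x_{as}))_{\xi\in\Xi}\in\R^r$. Let $E_i$ be the average of $4^{-i}|Y_{a+2^i}-Y_a|^2$ over the multiples $a$ of $2^i$ in $[0,A)$. Then $E_0\le4rv^2$. By the parallelogram law, $E_i-E_{i+1}$ is an average of terms $|Y_a-2Y_{a+b}+Y_{a+2b}|^2/(4b^2)$ with $b=2^i$. So, for some $i<L$ and some $a$,
\[
|Y_a-2Y_{a+b}+Y_{a+2b}|\le4\sqrt{r/L}\;bv=\omega bv.
\]
Put $t=as$, $q=bs$, $w=bv$ and $p_\xi=\xi(x_{t+q}-x_t)/w$. Then $\xi(x_{t+2q}-x_{t+q})/w\le p_\xi+\omega$ for every $\xi$.

{\it Step 3: the sequence is unbounded.} For all $j\ge0$, let $H(j)=d(t,t+jq)/w$. Our assumption on $v$ gives $H(1)-H(0)\ge3/4$ and $2q\eps\le\omega w$. Fix $j\ge1$, and let $u=t+(j+1)q$ and $d_i=d(t+iq,u)/w$. Then $d_0=H(j+1)$, while $d_1$ and $d_2$ are within $\omega$ of $H(j)$ and $H(j-1)$. If $\xi$ attains $\|x_u-x_{t+q}\|$, then $d_0\ge d_1+p_\xi$ and $d_2\ge d_1-p_\xi-\omega$. Therefore,
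\begin{equation}\label{eq:slope}
p_\xi\ge H(j)-H(j-1)-3\omega,\qquad H(j+1)-H(j)\ge p_\xi-\omega.
\end{equation}
Since $4\omega r<1/2$, there is $\beta\in[1/4,3/4]$ such that none of the $r$ numbers $p_\xi$ lies in $[\beta-3\omega,\beta+\omega]$. By (\ref{eq:slope}), if one increment of $H$ is at least $\beta$, then so is the next. Thus $H(j)\ge\beta j$ for all $j$, contradicting boundedness.
\end{proof}

\section{The Perceptron Case}\label{sec:perc}

We return to the Euclidean norm and consider binary datasets. The margin of a perceptron depends only on the convex hulls of the classes, and this leads to a better exponent for $\eps$-representative subsets.

\begin{theorem}\label{th:perc}
Let $\cD$ have diameter at most $1$, and let $\tD\subset\cD$ be $\eps$-representative. Every perceptron $F$ satisfies
\[
0\le\mar(F,\tD)-\mar(F,\cD)\lesssim\eps^{\frac2{m+2}}.
\]
For $n\ge2$, this order is attained for arbitrarily small $\eps$. For odd $n\ge3$, it is attained by a perceptron that has margin $\gtrsim\eps^{2/(m+2)}$ on $\tD$ and misclassifies a point of $\cD$.
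\end{theorem}

\begin{proof}
The first inequality holds because $\tD\subset\cD$. Let $\delta=(4\eps)^{2/(m+2)}$; we may assume $0<\delta<1$. The isometry in the definition extends to a rigid motion of $\R^n$. Let $h$ be its inverse. There is a label-preserving $f:X\to Y$ with $|f-h|\le\eps$ on $X$. Let $x$ attain $\mar(F,\cD)$, and put $\ell=(2c_x-1)F$ and $x_k=f^k(x)$.

A limit point $z$ of the averages $(x_1+\dots+x_k)/k$ satisfies $|h(z)-z|\le\eps$ and $|x-z|\le1$. Place the origin at $z$, and let $V$ be the linear part of $h$. Then $|x_k-V^kx|\le2k\eps$. The map $V^2$ rotates $m$ orthogonal planes by angles $2\pi\theta_1,\dots,2\pi\theta_m$ and fixes their orthogonal complement. So $\ell(V^{2k}x)=\Phi(k\theta)$, where $\Phi:\R^m\to\R$ is $\mathbb Z^m$-periodic and has second derivatives $O(1)$.

The compact, symmetric, convex body
\[
\{(t,v)\in\R\times\R^m:\ \|v\|_\infty\le\sqrt\delta,\ \ |\nabla\Phi(0)\cdot v+4\eps t|\le\delta\}
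\]
has volume $2^{m+1}$. By Minkowski's theorem, it contains a nonzero point $(k,v)$ of the lattice $\{(k,k\theta-p):k\in\mathbb Z,\ p\in\mathbb Z^m\}$, which has covolume one. Since $\delta<1$ we have $k\ne0$, and by symmetry we may take $k>0$. Then
\[
\ell(x_{2k})\le\Phi(v)+4\eps k\le\Phi(0)+\nabla\Phi(0)\cdot v+4\eps k+O(\delta)\le\ell(x)+O(\delta).
\]
As $x_{2k}\in Y$ has the label of $x$, the upper bound follows.

For optimality, take $\cD_{T,\delta}$ from Section \ref{sec:spiral} with $\delta=\frac12T^{-2/m}$, so that $\delta$ has order $\eps^{2/(m+2)}$. There is a constant $c>0$ such that $\langle x_k,y_0\rangle\le1-c\delta$ for all $k\ge1$. This follows from (\ref{eq:bad}) for $k\le T$, and from $|x_k|=1-\delta$ for $k\ge T$. Since $\langle x_0,y_0\rangle=1$, the perceptron $-\langle\,\cdot\,,y_0\rangle$ loses a margin of at least $c\delta$.

If $n$ is odd, move the point with label $0$ to the last basis vector $e_n$, which $U$ fixes. The perceptron
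\[
F(x)=\big(1-c\delta/2-\langle x,y_0+2e_n\rangle\big)/\sqrt5
\]
has margin $\gtrsim\delta$ on the subset and misclassifies $x_0$. In both cases, rescaling by $1/2$ gives diameter at most $1$.
\end{proof}

\section{The Multi-layer Neural Network Case}\label{sec:multi}

With hidden layers, a network can isolate a single missing point. The exponent of Theorem \ref{th:main} is then the exact one.

\begin{theorem}
Let $\cD$ have diameter at most $1$, and let $\tD\subset\cD$ be weakly $\eps$-representative. Every $1$-Lipschitz network $F$, of any architecture, satisfies
\[
0\le\mar(F,\tD)-\mar(F,\cD)\le C_n\eps^{\frac1{m+1}}.
\]
In particular, a margin greater than $C_n\eps^{1/(m+1)}$ on $\tD$ implies that all of $\cD$ is correctly classified. Conversely, for $n\ge2$ and arbitrarily small $\eps$, there are such a dataset, an $\eps$-representative subset, and a $1$-Lipschitz ReLU network with two hidden layers that has margin $\gtrsim\eps^{1/(m+1)}$ on the subset and misclassifies a point of the dataset.
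\end{theorem}

\begin{proof}
By Theorem \ref{th:main}, each point of $\cD$ is within $C_n\eps^{1/(m+1)}$ of a point of $\tD$ with the same label. This gives the inequality.

For the converse, take the example of Proposition \ref{prop:sharp}, with $\delta=\frac12T^{-1/m}$. Put $\gamma=d_H(X,Y)/(2\sqrt n)$ and
\[
F(x)=n^{-1/2}\min\{\|x-x_0\|_1,\|x\|_1\}-\gamma.
\]
This function is $1$-Lipschitz. One hidden layer computes the absolute values and a second one computes the minimum. For large $T$, we have $F(x_k)\ge\gamma$ for $1\le k\le N$, while $F(0)=F(x_0)=-\gamma$. So $F$ has margin $\gamma$ on the subset and misclassifies $x_0$. Rescaling by $1/2$ completes the proof.
\end{proof}

\section{Conclusions and future work}\label{sec:concl}

A subset that has almost the shape of a Euclidean dataset is close to it without being moved, and the exact exponent is $1/(\lfloor n/2\rfloor+1)$. As a result, the isometry-invariant definition of \cite{GGP} gives margin guarantees on the original data, whichever algorithm produced the weights. The Hausdorff distance, which is easy to compute, also certifies the Gromov--Hausdorff distance of a subset from both sides. For $\ell_1$ and $\ell_\infty$, it does so up to a factor depending only on the dimension.

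Several questions remain open. Our constants grow rapidly with the dimension, and we have not tried to optimize them. In even dimension, the example for Theorem \ref{th:perc} is not linearly separable, so a better exponent may hold for separable data. Finally, it would be interesting to find the optimal exponent for the norms $\ell_p$ with $p\notin\{1,2,\infty\}$.

\begin{thebibliography}{99}

\bibitem{ABF} H.~Adams, S.~A. Bogatyi, F.~Frick, D.~A. Ilyukhin, A.~O. Ivanov, I.~N. Mikhailov, A.~A. Tuzhilin and A.~A. Vikhrov. Gromov--Hausdorff distance and Jung constant of finite-dimensional normed spaces. arXiv:2607.18447, 2026.

\bibitem{AFMM} H.~Adams, F.~Frick, S.~Majhi and N.~McBride. Hausdorff vs Gromov--Hausdorff distances. arXiv:2309.16648, 2023.

\bibitem{ATV} P.~Alestalo, D.~A. Trotsenko and J.~V\"ais\"al\"a. Isometric approximation. {\it Israel Journal of Mathematics}, 125:61--82, 2001.

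\bibitem{BO} P.~Brahme and W.~Ott. Gromov--Hausdorff versus Hausdorff distances for Euclidean submanifolds with positive reach. arXiv:2610.40286, 2026.

\bibitem{BBI} D.~Burago, Y.~Burago and S.~Ivanov. {\it A Course in Metric Geometry}. American Mathematical Society, 2001.

\bibitem{FH} H.~Freudenthal and W.~Hurewicz. Dehnungen, Verk\"urzungen, Isometrien. {\it Fundamenta Mathematicae}, 26:120--122, 1936.

\bibitem{GGP} R.~Gonzalez-Diaz, M.~A. Guti\'errez-Naranjo and E.~Paluzo-Hidalgo. Topology-based representative datasets to reduce neural network training resources. arXiv:1903.08519, 2019.

\bibitem{LN} B.~Lemmens and R.~Nussbaum. {\it Nonlinear Perron--Frobenius Theory}. Cambridge University Press, 2012.

\bibitem{Mem08} F.~M\'emoli. Gromov--Hausdorff distances in Euclidean spaces. In {\it IEEE CVPR Workshops}, 2008.

\bibitem{Mem12} F.~M\'emoli. Some properties of Gromov--Hausdorff distances. {\it Discrete \& Computational Geometry}, 48:416--440, 2012.

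\bibitem{OV} V.~Oles and K.~R. Vixie. Lipschitz (non-)equivalence of the Gromov--Hausdorff distances, including on ultrametric spaces. arXiv preprint, 2022.

\bibitem{Sch} W.~M. Schmidt. {\it Diophantine Approximation}. Lecture Notes in Mathematics 785, Springer, 1980.

\end{thebibliography}
\end{document}
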